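\documentclass[11pt]{amsart}
\usepackage{mathtools,amssymb,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}
\def\cJ{\mathcal{J}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cT{\mathcal{T}}
\def\P{\mathsf P}
\def\E{\mathsf E}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\ff{\mathsf f}
\def\ud{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title[The price of constrained control directions]{The price of constrained control directions in stopper vs.\ singular-controller games with periodic payoffs}
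\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study zero-sum stopper vs.\ singular-controller games in which the controller pushes only $d_0$ out of $d_0+d_1$ coordinates, at a small price $\eps$. These coordinates have bounded drift and additive non-degenerate noise. The running payoff is periodic in them for a non-resonant lattice, with one non-degenerate minimum per cell, and the stopping payoff depends on an autonomous factor. We find the leading correction to the value as $\eps\to0$, in every dimension and also when the forbidden directions are opened with a vanishing weight. It is given by an ergodic impulse control problem and its order is read off the dual lattice. Unless the limit game must be stopped at once, for almost every lattice the constrained game has exponent $2d_0/(4d_0+d_1)$ instead of the usual $2/3$, and the rescaled correction has a limit law but no limit. For $d_0=d_1=1$, with constant price and curvature at the minimum, the limit never exists, and the rescaled upper limit is smallest exactly for slopes equivalent to the golden ratio.
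\end{abstract}

\maketitle

\section{Introduction}

In a stopper vs.\ singular-controller game one player moves a diffusion by additive pushes and pays in proportion to their length. The opponent chooses when to end the game and collects a payoff. Bovo, De Angelis and Palczewski \cite{BDP} study the case in which the pushes are confined to a subspace. They reach that game as a limit of games in which the forbidden directions are open but carry a weight $\gamma\downarrow0$. We ask how much the constraint costs the controller, and how small $\gamma$ must be for the approximating games to detect that cost.

The question is cleanest when the price $\eps$ of a unit push is small. An unconstrained controller then keeps the state near the minimum of the running payoff, with a loss of order $\eps^{2/3}$. A constrained controller cannot follow one fixed minimum, because the noise carries the state away in directions she cannot correct. However, if the coordinates are phases, so that the payoff is periodic, she can travel along her subspace to a distant copy of the minimum which is better aligned with the uncontrolled coordinates. One may think of a single actuator that must keep several noisy oscillators in phase.

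In this paper we determine the resulting loss. We assume that the periodic coordinates have bounded drift and additive non-degenerate noise, that the running payoff has one non-degenerate minimum per cell, and that the control subspace winds densely on the torus. The stopping payoff depends on an autonomous factor process. Theorem \ref{thm:main} gives the leading term of the loss as $(\eps,\gamma)\to(0,0)$ at any relative speed, in all dimensions and without a Diophantine condition. Although the game has no fixed costs, that term comes from an ergodic \emph{impulse} control problem, whose value has the order of
\[
\max\big\{|m_1|^{-2}\;\big|\;(m_0,m_1)\in\Gamma^*\setminus\{0\},\ |m_0|+\gamma|m_1|\le\eps|m_1|^4\big\}.
\]
Here $\Gamma^*$ is the dual of the period lattice, and $m_0\in\R^{d_0}$, $m_1\in\R^{d_1}$ are the controlled and uncontrolled components of a frequency.

Theorems \ref{thm:rates} and \ref{thm:plane} draw the consequences when immediate stopping is not the only optimal choice in the limit game. The loss in the constrained game is then much larger than $\eps^{1/2}$. It is $O(\eps^{\alpha})$, with $\alpha=2d_0/(4d_0+d_1)$, exactly for badly approximable lattices. For almost every lattice the loss divided by $\eps^\alpha$ oscillates between $0$ and $\infty$ and has a limit law. We also locate the size of $\gamma$ at which the approximating games cross over from the usual behaviour to the arithmetic one. In the plane, with constant price and curvature, we show that the loss is never asymptotic to a multiple of a power of $\eps$, and we identify the best control directions.

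Games between a stopper and a singular controller were solved in one dimension by Hernandez-Hernandez et al.\ \cite{HSZ}. The multi-dimensional theory is developed in \cite{BDI,BDP,BDP2}, and saddle points and regularity in one dimension are studied in \cite{BD,BM}. Those papers keep the price of control fixed. The closest results for small prices concern a single agent. Soner and Touzi \cite{ST}, Possama\"i et al.\ \cite{PST}, Altarovici et al.\ \cite{AMS} and Cai et al.\ \cite{CRT} relate the loss to an ergodic control problem, with exponent $2/3$ for proportional costs and $1/2$ for fixed ones. The use of correctors, and the quartic test function in Proposition \ref{prop:one}, come from that literature. Cheap controls in linear-quadratic games are treated in, e.g., \cite{GT}.

Non-resonance as a substitute for controllability on a torus appears in Arisawa and Lions \cite{AL} and Cardaliaguet \cite{Car}. The description of badly approximable systems by diagonal flows on lattices is due to Dani \cite{Dani}, and our limit law is in the spirit of Marklof \cite{Mar}. To the best of our knowledge, the small-price behaviour of games with constrained control directions has not been studied before.

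Section \ref{sec:setting} contains the model and the statements. In Section \ref{sec:cell} we analyse the impulse control problem, uniformly over all lattices. In Section \ref{sec:game} we transfer the results to the game. The computations for the planar case are in the appendix.

\section{Setting and main results}\label{sec:setting}

Let $(\Omega,\cF,(\cF_s)_{s\ge0},\P)$ satisfy the usual conditions, with $\cF_0$ trivial, and let $W$ be an $(\cF_s)$-Brownian motion in $\R^{d'}$. Fix $T>0$, $r\ge0$ and integers $d_0,d_1\ge1$, $d_2\ge0$. Set $d=d_0+d_1$ and write points of $\R^d$ as $u=(x,y)\in\R^{d_0}\times\R^{d_1}$.

The stopper chooses from the set $\cT$ of stopping times with values in $[0,T]$. For $\gamma\in[0,1]$, the controller chooses from the set $\cA_\gamma$ of pairs $(n,\nu)$ with the following properties. The process $n$ is progressively measurable with values in the unit sphere of $\R^d$, and its last $d_1$ coordinates vanish if $\gamma=0$. The process $\nu$ is adapted, right-continuous and non-decreasing, with $\nu_{0-}=0$ and $\E[\nu_T^2]<\infty$. Let $n^\gamma$ be $n$ with its last $d_1$ coordinates multiplied by $\gamma$. The state $(U,Z)\in\R^d\times\R^{d_2}$ solves
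\begin{equation}\label{eq:sde}
\begin{aligned}
\ud U_s&=b(U_s,Z_s)\,\ud s+\kappa\,\ud W_s+n^\gamma_s\,\ud\nu_s,& U_{0-}&=u_0,\\
\ud Z_s&=\mu(Z_s)\,\ud s+\sigma(Z_s)\,\ud W_s,& Z_0&=z_0,
\end{aligned}
\end{equation}
where $(u_0,z_0)$ is fixed throughout. The case $\gamma=0$ is the constrained game. A displacement of $U$ by $u=(x,y)$ increases $\nu$ by
\[
\|u\|_\gamma\coloneqq\big(|x|^2+\gamma^{-2}|y|^2\big)^{1/2}\ \ge|u|,
\]
where $\|(x,0)\|_0=|x|$ and $\|(x,y)\|_0=\infty$ for $y\ne0$.

For $\eps>0$ the controller pays the stopper, in expectation,
\[
\cJ(n,\nu,\tau)=\E\Big[G_\tau+\int_0^\tau e^{-rs}H(s,U_s,Z_s)\,\ud s+\eps\int_{[0,\tau]}e^{-rs}f(s)\,\ud\nu_s\Big],
\]
where $G_t\coloneqq e^{-rt}g(t,Z_t)+\int_0^te^{-rs}h(s,Z_s)\,\ud s$. The lower and upper values are
\[
\underline v^{\eps,\gamma}\coloneqq\sup_{\tau\in\cT}\inf_{(n,\nu)\in\cA_\gamma}\cJ(n,\nu,\tau)\quad\text{and}\quad
\overline v^{\eps,\gamma}\coloneqq\inf_{(n,\nu)\in\cA_\gamma}\sup_{\tau\in\cT}\cJ(n,\nu,\tau).
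\]
We write $v^{\eps,\gamma}$ for any number in $[\underline v^{\eps,\gamma},\overline v^{\eps,\gamma}]$. All results hold for every such choice.

Let $\Gamma\subset\R^d$ be a lattice of covolume one, with elements $k=(p,q)$. Its dual $\Gamma^*$ consists of the vectors $m=(m_0,m_1)$ with $\langle m,k\rangle\in\Z$ for all $k\in\Gamma$. We set $\rho(u)\coloneqq\dist(u,\Gamma)$.

\begin{assumption}[Dynamics]\label{ass:1}
The functions $b,\mu,\sigma$ are Lipschitz and $b$ is bounded. The matrix $\kappa$ is constant and $\kappa\kappa^\top$ is positive definite.
\end{assumption}

\begin{assumption}[Payoffs]\label{ass:2}
The functions $f>0$ and $g,h,H\ge0$ are continuous, $g$ and $h$ have polynomial growth, and:
\begin{itemize}
\item[(i)] $H$ is $\Gamma$-periodic and $C^2$ in $u$, and $D^2_uH$ is bounded and uniformly continuous on $[0,T]\times\R^d\times\R^{d_2}$;
\item[(ii)] $H(t,0,z)=0$ and $H(t,u,z)\ge\rho(u)^2/K_1$ for some $K_1>0$;
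\item[(iii)] $\Gamma$ is non-resonant, i.e., $m_0\neq0$ for all $m\in\Gamma^*\setminus\{0\}$.
\end{itemize}
\end{assumption}

By Kronecker's theorem, (iii) says that $\R^{d_0}\times\{0\}$ has dense image in $\R^d/\Gamma$. Three objects enter the results.

The first is the stopping problem $v_0\coloneqq\sup_{\tau\in\cT}\E[G_\tau]$. The process $G$ is continuous and non-negative with integrable supremum. Hence its Snell envelope is a martingale minus a continuous non-decreasing process $V$, with $V_0=0$, which grows only when the envelope equals $G$ (see \cite[App.\ D]{KS}). It follows that
\[
\bar\tau\coloneqq\inf\{s\ge0\,|\,V_s>0\}\wedge T
\]
is the largest optimal stopping time. We call $\cE(\eps,\gamma)\coloneqq v^{\eps,\gamma}-v_0$ the \emph{loss}.

The second is an impulse control problem in $\R^{d_1}$. Let $B$ be a Brownian motion whose covariance $A$ is the lower right $d_1\times d_1$ block of $\kappa\kappa^\top$. For a cost $c:\R^{d_1}\to[0,\infty]$ and a positive definite quadratic form $Q$, set
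\begin{equation}\label{eq:Lambda}
\Lambda(c,Q)\coloneqq\inf\limsup_{S\to\infty}\frac1S\,\E\Big[\int_0^SQ(Y_s)\,\ud s+\sum_{\tau_i\le S}c(\eta_i)\Big],\qquad Y_s=B_s+\sum_{\tau_i\le s}\eta_i .
\end{equation}
The infimum is over stopping times $\tau_i\uparrow\infty$ of $B$ and impulses $\eta_i$ known at time $\tau_i$. We use \eqref{eq:Lambda} with
\[
c_\gamma(\eta)\coloneqq\min_{k\in\Gamma}\|(0,\eta)-k\|_\gamma,\qquad Q_{t,z}(y)\coloneqq\min_{x}\cH_{t,z}(x,y),
\]
where $\cH_{t,z}(u)\coloneqq\frac12\langle D^2_uH(t,0,z)u,u\rangle$, and we write
\[
\lambda^{\eps,\gamma}(t,z)\coloneqq\Lambda\big(\eps f(t)c_\gamma,Q_{t,z}\big).
\]
For $\gamma=0$, each $(p,q)\in\Gamma$ offers the impulse $q$ at the price $\eps f(t)|p|$.

The third is the length
\begin{equation}\label{eq:ell}
\ell(\eps,\gamma)\coloneqq\max\big\{|m_1|^{-1}\;\big|\;m\in\Gamma^*\setminus\{0\},\ |m_0|+\gamma|m_1|\le\eps|m_1|^4\big\}.
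\end{equation}
The constraint holds for large multiples of any $m$ with $m_1\ne0$. It forces $m_1\neq0$, and it holds for only finitely many $m$ with $|m_1|$ below a given bound. So the maximum exists.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold. There is $C>0$ such that
\begin{equation}\label{eq:order}
C^{-1}\ell(\eps,\gamma)^2\le\lambda^{\eps,\gamma}(t,z)\le C\ell(\eps,\gamma)^2\quad\text{for all $\eps,\gamma,t,z$.}
\end{equation}
As $(\eps,\gamma)\to(0,0)$ with $\eps>0$ and $\gamma\ge0$, we have $\ell(\eps,\gamma)\to0$ and
\begin{equation}\label{eq:main}
v^{\eps,\gamma}=v_0+\E\Big[\int_0^{\bar\tau}e^{-rs}\lambda^{\eps,\gamma}(s,Z_s)\,\ud s\Big]+o\big(\ell(\eps,\gamma)^2\big).
\end{equation}
If $d_1=1$, then $A$ and $Q=Q_{t,z}$ are positive numbers and
\begin{equation}\label{eq:explicit}
\lambda^{\eps,\gamma}(t,z)=Q\inf_{\eta>0}\Big\{\frac{\eta^2}{12}+\Big(\frac{3A\,\eps f(t)\,c_\gamma(\eta)}{4Q\eta}\Big)^{2/3}\Big\}.
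\end{equation}
\end{theorem}

To describe the dependence on the lattice, set
\[
\alpha\coloneqq\frac{2d_0}{4d_0+d_1},\qquad\vartheta\coloneqq\liminf_{m\in\Gamma^*,\ |m_1|\to\infty}|m_0|^{d_0}|m_1|^{d_1},\qquad\gamma_*(\eps)\coloneqq\frac{\eps}{\ell(\eps,0)^3}.
\]
We call $\Gamma$ \emph{badly approximable} if $\vartheta>0$. The words ``almost every lattice'' refer to the invariant probability measure on $\mathrm{SL}_d(\R)/\mathrm{SL}_d(\Z)$. The symbol $\asymp$ means that the ratio of the two sides is eventually bounded away from $0$ and $\infty$.

\begin{theorem}\label{thm:rates}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold and suppose $\P(\bar\tau>0)>0$, as is the case if $v_0>g(0,z_0)$. Then the following hold as $\eps\to0$.
\begin{itemize}
\item[(i)] We have $\eps^{-1/2}\cE(\eps,0)\to\infty$ and $\limsup\eps^{-\alpha}\cE(\eps,0)>0$.
\item[(ii)] We have $\cE(\eps,0)=O(\eps^\alpha)$ if and only if $\Gamma$ is badly approximable. In that case $\cE(\eps,0)\asymp\eps^\alpha$ and $\gamma_*(\eps)\asymp\eps^{d/(4d_0+d_1)}$.
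\item[(iii)] Fix the forms $Q_{t,z}$ and all the data other than $\Gamma$ and $H$. For almost every $\Gamma$, and every $H$ as in Assumption \ref{ass:2} with these forms,
\[
\frac{\log\cE(\eps,0)}{\log\eps}\to\alpha,\qquad\liminf\eps^{-\alpha}\cE(\eps,0)=0,\qquad\limsup\eps^{-\alpha}\cE(\eps,0)=\infty.
\]
Moreover, if $-\log\eps$ is uniform on $[0,S]$ and $v^{\eps,0}$ is the lower or the upper value, the law of $\eps^{-\alpha}\cE(\eps,0)$ converges as $S\to\infty$ to a non-degenerate law on $(0,\infty)$ that does not depend on $\Gamma$ or $H$.
\item[(iv)] Let $\gamma=\gamma(\eps)\to0$. If $\gamma/\gamma_*\to0$, then $\cE(\eps,\gamma)/\cE(\eps,0)\to1$. If $\gamma/\gamma_*\to\infty$, then $\cE(\eps,\gamma)\asymp(\eps/\gamma)^{2/3}$ and $\cE(\eps,\gamma)/\cE(\eps,0)\to0$.
\end{itemize}
\end{theorem}

When $d_0=d_1=1$, let $\varsigma$ be the (irrational) slope of the control direction in a basis of $\Gamma$. Then $\vartheta=\liminf_{j\to\infty}j\dist(j\varsigma,\Z)$. We say that $\varsigma$ is \emph{equivalent to the golden ratio} $\varphi=(1+\sqrt5)/2$ if its partial quotients are eventually equal to $1$.

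\begin{theorem}\label{thm:plane}
Under the assumptions of Theorem \ref{thm:rates}, let $d_0=d_1=1$, $f\equiv1$ and $Q_{t,z}\equiv Q$. Define $\cN(\eps)$ by
\[
\cE(\eps,0)=\cN(\eps)\,Q^{3/5}\Big(\frac{A\eps}{16}\Big)^{2/5}\E\Big[\int_0^{\bar\tau}e^{-rs}\ud s\Big],
\]
and let $\omega\coloneqq\varphi(\varphi^{4/3}-1)$. Then
\begin{align*}
\liminf_{\eps\to0}\cN(\eps)&=\tfrac52\big(\tfrac23\big)^{3/5}\vartheta^{2/5}<1.43,\\
\limsup_{\eps\to0}\cN(\eps)&\ge5^{-1/5}\big(\omega^{3/5}+\omega^{-2/5}\big)=1.531\ldots
\end{align*}
Equality holds in the second line if $\varsigma$ is equivalent to the golden ratio. Otherwise the upper limit is at least $1.54$. In particular, $\cE(\eps,0)$ is never asymptotic to a constant multiple of a power of $\eps$.
\end{theorem}

\begin{remark}
For example, let $\kappa\kappa^\top$ be the identity and $H(u)=\sin^2(\pi\langle e_1,u\rangle)+\sin^2(\pi\langle e_2,u\rangle)$, with $(e_1,e_2)$ an orthonormal basis of $\R^2$. Rotating the basis amounts to choosing the control direction, and $A=1$, $Q=\pi^2$ for every choice. Among irrational slopes, those equivalent to the golden ratio are therefore exactly the minimisers of $\limsup\eps^{-2/5}\cE(\eps,0)$.
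\end{remark}

\begin{remark}
For $\gamma=1$, moving $U$ to the nearest lattice point at the times $i\eps^{2/3}$, $i\ge0$, gives $0\le\cE(\eps,1)\le C\eps^{2/3}$. By Theorem \ref{thm:rates}(i), $\cE(\eps,0)$ is then asymptotically equal to $v^{\eps,0}-v^{\eps,1}$, which is the price of the constraint.
\end{remark}

\begin{remark}
For $\gamma=0$ our game is an instance of the one in \cite{BDP} whenever the data also meet the standing assumptions of that paper. Their condition $|\nabla_xg|\le\eps f$, imposed for all $\eps$, forces a periodic $g$ to be independent of $u$, by non-resonance. For $\gamma>0$ we apply their weight to the coordinates $y$ only, and there is no need to enlarge $f$. We do not use existence of a value. If the stopping time may depend on the control, as the optimal one in \cite{BDP} does, the resulting lower value lies in $[\underline v^{\eps,\gamma},\overline v^{\eps,\gamma}]$ and is covered by \eqref{eq:main}.
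\end{remark}

\subsection{Difficulties in the periodic setup}
The exponent can be guessed as follows. To keep $y$ within $\ell$ of a minimum, the controller must correct it once every $\ell^2$ units of time. A lattice vector with $|q|\approx\ell$ typically has $|p|\approx\ell^{-d_1/d_0}$. The cost per unit time is then $\ell^2+\eps\ell^{-2-d_1/d_0}$, whose minimum has order $\eps^\alpha$.

In \cite{ST,CRT} a change of scale leads to a single ergodic problem. Here it also changes the lattice, which does not converge and may leave every compact set. We therefore need correctors whose bounds depend on the lattice only through $\ell$. Moreover, the controller is free to linger between the minima. To show that this does not help, we extend a corrector from one minimum to the whole torus (Lemma \ref{lem:Phi}).

\subsection{Notation}
We write $\ell=\ell(\eps,\gamma)$, $\ell_0=\ell(\eps,0)$ and $\lambda=\lambda^{\eps,\gamma}$. Increasing $K_1$ if necessary, $\cH_{t,z}$ and $Q_{t,z}$ lie between $K_1^{-1}|\cdot|^2$ and $K_1|\cdot|^2$. Let $\Theta$ be the compact set of pairs $(\ff,Q)$ with $\ff\in[\min f,\max f]$ and $Q$ between those bounds. Two pairs are \emph{$\delta$-close} if each is at most $1+\delta$ times the other. The value $\Lambda$ is monotone and positively homogeneous in $(c,Q)$. So $\delta$-close pairs give values $\Lambda(\eps\ff c_\gamma,Q)$ within a factor $1+\delta$ of each other.

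The semigroups of $B$ and $\kappa W$ are $P_s$ and $\Pi_s$, and their generators are $\cG$ and $\cG^\kappa$. Given $\delta\in(0,1)$, we use the time step
\[
\Delta\coloneqq\delta\ell^2 .
\]
Constants $C$ do not depend on $\eps,\gamma,\delta$ or on $(\ff,Q)\in\Theta$. Constants $C_\delta$ may also depend on $\delta$.

\section{Lattice estimates and properties of the impulse control problem}\label{sec:cell}

In this section $\eps>0$ and $\gamma\in[0,1]$ are arbitrary and no constant depends on $\Gamma$. Non-resonance is used only in Lemma \ref{lem:ell}(iii). We need H\aa stad's form \cite{Has} of Khintchine's transference theorem: with $N=6d^2+1$, for every full-rank lattice $L\subset\R^d$ and every $u\in\R^d$ there is $m\in L^*\setminus\{0\}$ such that
\begin{equation}\label{eq:hastad}
\dist(u,L)\le N\,|m|^{-1}\dist(\langle m,u\rangle,\Z).
\end{equation}

\begin{lemma}\label{lem:ell}
The following hold.
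\begin{itemize}
\item[(i)] We have $\ell\le\min\{\ell_0,(\eps/\gamma)^{1/3}\}\le3\ell$.
\item[(ii)] For every $y\in\R^{d_1}$ there is $\eta$ with $|y+\eta|\le C\ell$ and $\eps c_\gamma(\eta)\le C\ell^3|y|$.
\item[(iii)] If $\Gamma$ is non-resonant, then $\ell_0$, $\eps/\ell_0^4$ and $\eps/\ell^3$ tend to $0$ as $(\eps,\gamma)\to(0,0)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Call the minimum $l$. The bound $\ell\le l$ is immediate from \eqref{eq:ell}. Let $m$ attain $\ell_0$ and let $j$ be the least integer with $j|m_1|\ge2/l$. Then $j\ge2$ and $j|m_1|\le3/l$. Both $|jm_0|$ and $\gamma|jm_1|$ are at most $\eps|jm_1|^4/8$, so $\ell\ge l/3$.

(ii) If $l=(\eps/\gamma)^{1/3}$, take $\eta=-y$. Otherwise $\ell_0\le3\ell$, and since $c_\gamma\le c_0$ we may assume $\gamma=0$.

Suppose $m\in\Gamma^*$ and $0<|m_1|<1/\ell$. Choose an integer $j$ with $1/(2\ell)\le j|m_1|<1/\ell$. The vector $jm$ violates the constraint in \eqref{eq:ell}, whence $|m_0|>\eps|m_1|/(8\ell^3)$. Now consider
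\[
L=\Big\{\Big(\frac{\eps p}{16N\ell^4},\frac q\ell\Big)\,\Big|\,(p,q)\in\Gamma\Big\},\qquad L^*=\Big\{\Big(\frac{16N\ell^4m_0}{\eps},\ell m_1\Big)\,\Big|\,m\in\Gamma^*\Big\}.
\]
We have just shown that every $m'\in L^*$ satisfies $|m'|\ge1$ or $|m'|\ge2N|m_1'|$. For $u=(0,-y/\ell)$, \eqref{eq:hastad} gives $\dist(u,L)\le\max\{N,|u|\}/2$. Thus, if $|y|\ge N\ell$, there is $(p,q)\in\Gamma$ with
\[
|y+q|\le|y|/2\quad\text{and}\quad\eps|p|\le8N\ell^3|y|.
\]
Repeat this step until the point enters the ball of radius $N\ell$, and add up the lattice vectors. The costs are dominated by a geometric series, which proves the claim.

(iii) For each $R$, the finitely many $m\in\Gamma^*\setminus\{0\}$ with $|m_1|\le R$ and $|m_0|\le R^4$ have $m_0\ne0$. They violate the constraint in \eqref{eq:ell} for small $\eps$, so $\ell_0\to0$. Apply (ii) with $\gamma=0$ and $|y|=2C\ell_0$. We obtain $(p,q)\in\Gamma$ with $C\ell_0\le|q|\le3C\ell_0$ and $\eps|p|\le2C^2\ell_0^4$. Since $0\neq q\to0$ and $\Gamma$ is discrete, $|p|\to\infty$. Hence $\eps/\ell_0^4\to0$. The last limit follows from (i).
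\end{proof}

For the rest of the section fix $(\ff,Q)\in\Theta$ and write $c=\eps\ff c_\gamma$ and $\Lambda=\Lambda(c,Q)$. The cost $c$ is even, subadditive and lower semi-continuous, and $c(0)=0$.

\begin{lemma}\label{lem:verif}
Let $\psi\in C^2(\R^{d_1})$ have bounded gradient. If $\psi(y)-\psi(y')\le c(y-y')$ for all $y,y'$ and $\cG\psi+Q\ge a$ for a constant $a$, then $\Lambda\ge a$.
\end{lemma}

\begin{proof}
By It\^o's formula, the expected cost of any policy up to time $S$ is at least $aS-\|\nabla\psi\|_\infty\E|Y_S|$. If the average cost is finite, then $\E|Y_S|^2$ is bounded along a sequence $S\to\infty$.
\end{proof}

We next construct a corrector. Working in discrete time avoids any regularity theory.

\begin{proposition}\label{prop:corr}
For each $\delta\in(0,1)$ there are a number $\hat\lambda$ with $|\hat\lambda-\Lambda|\le C\Delta$ and a function $w\ge0$ such that
\begin{equation}\label{eq:bellman}
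w(y)+\Delta\hat\lambda=\min_{y'}\big\{c(y'-y)+\Delta Q(y')+P_\Delta w(y')\big\}\eqqcolon\cB w(y)
\end{equation}
and
\begin{equation}\label{eq:wbounds}
w(0)\le C_\delta\ell^4,\qquad|w(y)-w(y')|\le\min\big\{C_\delta\ell^3|y-y'|,\ c(y-y')\big\}.
\end{equation}
The minimum in \eqref{eq:bellman} is attained at $y'=y^*(y)$ for a Borel map $y^*$ with $|y^*|\le C_\delta\ell$.
\end{proposition}

\begin{proof}
Brownian scaling gives
\begin{equation}\label{eq:scaling}
\Lambda(c,Q)=\varrho^2\Lambda\big(\varrho^{-4}c(\varrho\,\cdot),Q\big),\qquad\varrho>0.
\end{equation}
Taking $\varrho=\ell$ and rescaling $w$ in the same way as $c$, we may assume $\ell=1$ and $\Delta=\delta$. By Lemma \ref{lem:ell}(ii) there is a constant $K$ such that every $y$ can be moved into the ball of radius $K$ at a cost of at most $K|y|$.

Let $w$ be a continuous function such that, for a constant $M$ to be chosen,
\begin{equation}\label{eq:class}
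w(y)-w(y')\le M+K|y|\quad\text{for all $y,y'$.}
\end{equation}
Since $\cB$ commutes with adding constants, assume $\inf w=0$, so that $0\le w\le M+K|\cdot|$. Set $F=\delta Q+P_\delta w$. For $|y|\le K$ and any $y'$,
\[
F(y)-F(y')\le C_1-\delta Q(y')+M\,\mathrm{TV}(y,y').
\]
Here $C_1$ does not depend on $M$, and $\mathrm{TV}(y,y')\in[0,1)$ is the total variation distance between the laws of $y+B_\delta$ and $y'+B_\delta$. If $\delta Q(y')\ge C_1$, the right-hand side is at most $M$. Otherwise $y'$ lies in a fixed ball, so $\mathrm{TV}(y,y')\le1-\theta$ with $\theta>0$ independent of $M$. With $M\coloneqq C_1/\theta$ the bound $M$ holds in both cases. Therefore
\begin{equation}\label{eq:Bw}
\inf F\le\cB w(y)\le\inf F+M+K|y|\quad\text{for all }y,
\end{equation}
and $\cB w$ satisfies \eqref{eq:class}.

Subadditivity of $c$ gives $\cB w(y)\le c(y'-y)+\cB w(y')$, and clearly $\cB w\le F$. So any minimiser $y'$ for $\cB w(y)$ satisfies
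\begin{equation}\label{eq:target}
\cB w(y')=F(y')\quad\text{and}\quad\cB w(y)=c(y'-y)+\cB w(y').
\end{equation}
By \eqref{eq:Bw}, $\delta Q(y')\le F(0)+M+K|y'|$, and hence $|y'|\le R$ for some $R\le C_\delta$. For $|\zeta|\le1$ it follows that
\[
\cB w(y+\zeta)-\cB w(y)\le F(y'+\zeta)-F(y')\le M'|\zeta|.
\]
The constant $M'\le C_\delta$ is obtained by differentiating the Gaussian kernel, and uses only $0\le w\le M+K|\cdot|$.

The $M'$-Lipschitz functions that vanish at $0$ and satisfy \eqref{eq:class} form a convex set, which is compact for locally uniform convergence. The map $w\mapsto\cB w-\cB w(0)$ preserves this set. It is continuous because $\|\cB w-\cB w'\|_\infty\le\sup_{|y|\le R}|P_\delta(w-w')(y)|$. The Schauder--Tychonoff theorem gives a solution of \eqref{eq:bellman}, which we normalise by $\inf w=0$. The bounds \eqref{eq:wbounds} follow from the above. A Borel minimiser exists because we minimise a jointly lower semi-continuous function over a compact ball \cite[Prop.\ 7.33]{BS}.

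It remains to compare $\hat\lambda$ and $\Lambda$, for which we return to the original scale. Jumping from $y$ to $y^*(y)$ at the times $i\Delta$ and summing \eqref{eq:bellman} gives $\Lambda\le\hat\lambda+C\Delta$. Conversely, $y'=y$ in \eqref{eq:bellman} gives $P_\Delta w-w\ge\Delta(\hat\lambda-Q)$. The smooth function $\bar w\coloneqq\Delta^{-1}\int_\Delta^{2\Delta}P_sw\,\ud s$ inherits the second bound in \eqref{eq:wbounds}, and
\begin{equation}\label{eq:wbar}
\cG\bar w=\Delta^{-1}P_\Delta(P_\Delta w-w)\ge\hat\lambda-Q-C\Delta .
\end{equation}
Lemma \ref{lem:verif} yields $\Lambda\ge\hat\lambda-C\Delta$.
\end{proof}

\begin{proposition}\label{prop:order}
We have $C^{-1}\ell^2\le\Lambda\le C\ell^2$.
\end{proposition}

\begin{proof}
Take $\delta=1/2$ and $y=y'=0$ in \eqref{eq:bellman}. Then $\Delta\hat\lambda\le P_\Delta w(0)\le C\ell^4$, which gives the upper bound.

For the lower bound let $m$ attain \eqref{eq:ell} and set $\psi(y)=-\theta\ell^4\cos(2\pi\langle m_1,y\rangle)$ with $\theta>0$. For $k\in\Gamma$, the numbers $\langle m_1,\eta\rangle$ and $\langle m,(0,\eta)-k\rangle$ differ by an integer. Also $|\langle m,u\rangle|\le\eps\ell^{-4}\|u\|_\gamma$ for all $u$, by the constraint in \eqref{eq:ell}. Hence
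\[
|\psi(y+\eta)-\psi(y)|\le2\pi\theta\eps c_\gamma(\eta)\le c(\eta)\quad\text{if }2\pi\theta\le\min f.
\]
The number $a=\ell^2\langle Am_1,m_1\rangle$ lies between the extreme eigenvalues of $A$, and $\cos t\ge1-t^2/2$ gives $\cG\psi(y)\ge2\pi^2\theta a(\ell^2-2\pi^2|y|^2)$. For a small fixed $\theta$ we get $\cG\psi+Q\ge2\pi^2\theta a\ell^2$, and Lemma \ref{lem:verif} applies.
\end{proof}

In one dimension a single impulse size suffices, however irregular $c$ may be.

\begin{proposition}\label{prop:one}
If $d_1=1$, then
\[
\Lambda=Q\inf_{\eta>0}\Big\{\frac{\eta^2}{12}+\Big(\frac{3Ac(\eta)}{4Q\eta}\Big)^{2/3}\Big\}.
\]
\end{proposition}

\begin{proof}
The right-hand side equals $\inf_{a,\eta>0}\beta(a,\eta)$, where
\[
\beta(a,\eta)\coloneqq Q\Big(\frac{\eta^2}{12}+\frac{a^2}3\Big)+\frac{Ac(\eta)}{2a\eta}.
\]
For a number $\beta$, let $\psi(y)=(\beta y^2-Qy^4/6)/A$. Then $\cG\psi(y)=\beta-Qy^2$ and
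\begin{equation}\label{eq:quartic}
\psi\big(a+\tfrac\eta2\big)-\psi\big(a-\tfrac\eta2\big)-c(\eta)=\tfrac{2a\eta}A\big(\beta-\beta(a,\eta)\big).
\end{equation}
If $c(\eta)<\infty$, consider the policy that jumps by $\mp\eta$ at the points $\pm(a+\eta/2)$. It\^o's formula for $\psi$ with $\beta=\beta(a,\eta)$ shows that its average cost is $\beta(a,\eta)$. This proves the upper bound.

Now take $\beta<\inf\beta(a,\eta)$. By \eqref{eq:quartic} and symmetry, $\psi(y)-\psi(y')<c(y-y')$ whenever $|y'|<|y|$. Let $w$ be as in Proposition \ref{prop:corr}, let $y$ maximise $\psi-w$, and put $y'=y^*(y)$. By \eqref{eq:target},
\[
\psi(y)-\psi(y')\ge w(y)-w(y')=c(y-y'),
\]
so $|y'|\ge|y|$. By \eqref{eq:wbounds}, $c(y'-y)+P_\Delta w(y')\ge P_\Delta w(y)$. Thus \eqref{eq:bellman} and the choice of $y$ give
\[
\Delta\hat\lambda\ge\Delta Qy^2+P_\Delta w(y)-w(y)\ge\Delta Qy^2+P_\Delta\psi(y)-\psi(y)=\Delta\big(\beta-\tfrac12AQ\Delta\big).
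\]
Letting $\delta\to0$ we obtain $\Lambda\ge\beta$.
\end{proof}

\section{Asymptotics of the value}\label{sec:game}

Assumptions \ref{ass:1} and \ref{ass:2} are in force in this section. The word ``eventually'' and the symbol $o(\cdot)$ refer to $(\eps,\gamma)\to(0,0)$ with $\delta$ fixed. Recall that $\ell\to0$ and $\eps=o(\ell^3)$. We compare $\cJ$ with
\[
\cI(\tau)\coloneqq\E\Big[G_\tau+\int_0^\tau e^{-rs}\lambda(s,Z_s)\,\ud s\Big].
\]
By Proposition \ref{prop:order} and the comparison of $\delta$-close pairs, the functions $\ell^{-2}\lambda$ are uniformly bounded and uniformly equicontinuous in $(t,z)$.

\subsection{A lower bound for all controls}

\begin{lemma}\label{lem:Phi}
Fix $\delta\in(0,1)$ and $(\ff,Q)\in\Theta$. Eventually there is a smooth $\Gamma$-periodic function $\Phi$ such that:
\begin{itemize}
\item[(i)] $|\Phi|\le C_\delta\ell^3$ and $|\nabla\Phi|\le C_\delta\ell(\ell^2+\rho^2)$;
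\item[(ii)] $|\Phi(u)-\Phi(u')|\le(1+\delta)\eps\ff\|u-u'\|_\gamma$ for all $u,u'$;
\item[(iii)] $\cG^\kappa\Phi+(1+\delta)^2H(t,\cdot,z)\ge\Lambda(\eps\ff c_\gamma,Q)-C\Delta$ for all $(t,z)$ with $Q\le(1+\delta)Q_{t,z}$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $(w,\hat\lambda)$ from Proposition \ref{prop:corr}, let $\psi=w-\Delta Q$, and define
\[
\phi(u)\coloneqq\max\big\{\psi(y')-(1+\delta)\eps\ff\|u+k-u'\|_\gamma\;\big|\;k\in\Gamma,\ u'=(x',y'),\ |x'|\le\sqrt\ell\,\big\}.
\]
The maximum is attained, by upper semi-continuity and coercivity. Using $y'-y$ as a parameter shows that $\phi$ is a supremum of continuous functions, so it is Borel. It is periodic and satisfies the inequality in (ii). By periodicity we may take $u=(x,y)$ with $|u|=\rho(u)=\rho$.

By \eqref{eq:wbounds}, $\phi\le\sup\psi\le C_\delta\ell^4$. For a lower bound take $\eta$ from Lemma \ref{lem:ell}(ii), $u'=(0,y+\eta)$, and $k$ attaining $c_\gamma(\eta)$. Then $\|u+k-u'\|_\gamma\le|x|+c_\gamma(\eta)$. Since $w\ge0$ and eventually $\eps\le\ell^3$, we obtain
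\begin{equation}\label{eq:phibound}
|\phi(u)|\le C_\delta\ell^3(\ell+\rho).
\end{equation}
From now on $(k,u')$ is a maximiser. From $\psi(y')\ge\phi(u)$ we get $\Delta Q(y')\le C_\delta\ell^3(\ell+\rho+|y'|)$, and therefore
\begin{equation}\label{eq:yprime}
|y'|^2\le C_\delta\ell(\ell+\rho).
\end{equation}

We claim that eventually, for all $u$ and all $(t,z)$ as in (iii),
\begin{equation}\label{eq:claim}
Q(y')\le(1+\delta)^2H(t,u,z).
\end{equation}
If $\rho>\sqrt\ell$, then \eqref{eq:yprime} gives $Q(y')\le C_\delta\sqrt\ell\,\rho^2$, and the claim follows from Assumption \ref{ass:2}(ii).

If $\rho\le\sqrt\ell$, the pair $(0,u)$ competes in the definition of $\phi(u)$, so $\phi(u)\ge\psi(y)$. Together with \eqref{eq:wbounds} this gives
\[
\Delta\big(Q(y')-Q(y)\big)\le\eps\ff\Big(\|(0,y-y')+k\|_\gamma-(1+\delta)\|u+k-u'\|_\gamma\Big).
\]
For $k=0$ the right-hand side is non-positive. For $k\ne0$ the two norms differ by at most $|x-x'|\le2\sqrt\ell$, while $\|u+k-u'\|_\gamma\ge|k|-o(1)$ by \eqref{eq:yprime}. So the right-hand side is eventually non-positive in this case too. Taylor's formula now gives
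\[
Q(y')\le Q(y)\le(1+\delta)\cH_{t,z}(u)\le(1+\delta)^2H(t,u,z),
\]
which proves \eqref{eq:claim}.

For $\zeta=(\zeta_0,\zeta_1)$, use the competitor $(k,(x',y'+\zeta_1))$ at the point $u+\zeta$. This gives
\[
\phi(u+\zeta)-\phi(u)\ge\psi(y'+\zeta_1)-\psi(y')-C\eps|\zeta_0|.
\]
Average over $\zeta=\kappa W_\Delta$ and recall that $P_\Delta w-w\ge\Delta(\hat\lambda-Q)$. Since eventually $\eps\sqrt\Delta\le\Delta^2$, we find
\[
\Pi_\Delta\phi(u)-\phi(u)\ge\Delta\big(\hat\lambda-Q(y')-C\Delta\big)\ge\Delta\big(\hat\lambda-(1+\delta)^2H(t,u,z)-C\Delta\big).
\]
Set $\Phi=\Delta^{-1}\int_\Delta^{2\Delta}\Pi_s\phi\,\ud s$. Then $\cG^\kappa\Phi=\Delta^{-1}\Pi_\Delta(\Pi_\Delta\phi-\phi)$ and $\Pi_\Delta H\le H+C\Delta$, which gives (iii). Property (ii) is preserved by convolution. Finally, \eqref{eq:phibound} and differentiation of the Gaussian kernel give $|\Phi|+\ell|\nabla\Phi|\le C_\delta\ell^3(\ell+\rho)$. This implies (i), as $\rho$ is bounded.
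\end{proof}

\begin{proposition}\label{prop:lower}
Fix $\delta\in(0,1)$. Eventually, $\cJ(n,\nu,\tau)\ge\cI(\tau)-C\delta\ell^2$ for all $(n,\nu)\in\cA_\gamma$ and $\tau\in\cT$.
\end{proposition}

\begin{proof}
Choose $R$ with $\P(\sup_{s\le T}|Z_s|>R)\le\delta$. Take finitely many smooth, compactly supported functions $\chi_j(t,z)\ge0$ whose sum $\chi$ is at most $1$, and equals $1$ for $t\in[0,T]$ and $|z|\le R$. We can arrange that $(f(t),Q_{t,z})$ is $\delta$-close to some $(\ff_j,Q_j)\in\Theta$ on the support of $\chi_j$. These choices do not depend on $(\eps,\gamma)$. Let $\Phi_j$ be given by Lemma \ref{lem:Phi} and set
\[
\Psi(t,u,z)\coloneqq(1+\delta)^{-3}\sum_j\chi_j(t,z)\Phi_j(u).
\]
Then $|\Psi|\le C_\delta\ell^3$ and
\begin{equation}\label{eq:Psilip}
|\Psi(t,u,z)-\Psi(t,u',z)|\le\eps f(t)\|u-u'\|_\gamma .
\end{equation}

Let $\cL$ be the generator of the uncontrolled process $(U,Z)$. Apart from $\cG^\kappa\Psi$, every term of $(\partial_t+\cL-r)\Psi$ is a bounded function times some $\Phi_j$ or $\nabla\Phi_j$. Hence Lemma \ref{lem:Phi} gives
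\[
(\partial_t+\cL-r)\Psi+H\ge\frac{\chi\lambda}{(1+\delta)^4}-C\Delta+\frac\delta{1+\delta}H-C_\delta\ell(\ell^2+\rho^2).
\]
Since $H\ge\rho^2/K_1$ and $\lambda\le C\ell^2$, the right-hand side is eventually at least $\chi\lambda-C\delta\ell^2$.

Apply It\^o's formula to $e^{-rs}\Psi(s,U_s,Z_s)$ on $[0,\tau]$. The stochastic integral has a bounded integrand. By \eqref{eq:Psilip} and $\|n^\gamma\|_\gamma=1$, the continuous part and the jumps of the control together contribute at least $-\eps\int_{[0,\tau]}e^{-rs}f(s)\,\ud\nu_s$. Therefore
\[
\cJ(n,\nu,\tau)\ge\E\Big[G_\tau+\int_0^\tau e^{-rs}(\chi\lambda)(s,Z_s)\,\ud s\Big]-C\delta\ell^2-C_\delta\ell^3 .
\]
By the choice of $R$, replacing $\chi$ with $1$ changes the expectation by at most $C\delta\ell^2$.
\end{proof}

\subsection{A nearly optimal control}

\begin{proposition}\label{prop:upper}
Fix $\delta\in(0,1)$. Eventually there is $(n,\nu)\in\cA_\gamma$ such that $\cJ(n,\nu,\tau)\le\cI(\tau)+C\delta\ell^2$ for all $\tau\in\cT$.
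\end{proposition}

\begin{proof}
Choose finitely many $(\ff_j,Q_j)\in\Theta$ such that every element of $\Theta$ is $\delta$-close to one of them. Let $w_j,\hat\lambda_j,y_j^*$ be given by Proposition \ref{prop:corr}. Let $\Sigma_{t,z}$ be the matrix with $Q_{t,z}(y)=\cH_{t,z}(\Sigma_{t,z}y,y)$. It is bounded and continuous in $(t,z)$.

The controller acts only at the times $s_i=i\Delta\le T$, which we group into blocks of $\lceil1/\ell\rceil$ consecutive steps. There are at most $C_\delta/\ell$ blocks, and their length tends to zero. At the start $s$ of a block she picks the first $j$ for which $(\ff_j,Q_j)$ is $\delta$-close to $(f(s),Q_{s,Z_s})$, and she keeps it for the whole block. Below, $j$ is the index in force at step $i$.

She also keeps track of a process $\tilde U$ with $\tilde U-U\in\Gamma$ and $|\tilde U_{0-}|=\rho(u_0)$. Between the times $s_i$ it has the same increments as $U$. Write $\tilde U_{s_i-}=(x_i,y_i)$ and set
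\[
y_i'=y_j^*(y_i),\qquad x_i'=\Sigma_{s_i,Z_{s_i}}y_i'.
\]
Let $k_i$ be the first lattice vector, in a fixed enumeration, that attains $c_\gamma(y_i'-y_i)$. She displaces $U$ by $(x_i'-x_i,y_i'-y_i)-k_i$ and sets $\tilde U_{s_i}=(x_i',y_i')$. Then $|\tilde U_{s_i}|\le C_\delta\ell$ and
\[
\nu_{s_i}-\nu_{s_i-}\le c_\gamma(y_i'-y_i)+|x_i'-x_i|.
\]
On $[s_i,s_{i+1})$ we have $\tilde U_s=\tilde U_{s_i}+\kappa(W_s-W_{s_i})+O(\Delta)$, so $\E|\tilde U_s|^4\le C_\delta\ell^4$. By \eqref{eq:target}, $\eps\ff_jc_\gamma(y_i'-y_i)\le w_j(y_i)$. Hence the jumps of $\nu$ are finite and square integrable, and the control is admissible. In particular, for $\gamma=0$ it acts only on $x$.

The undiscounted cost of step $i$ is
\[
D_i\coloneqq\eps f(s_i)(\nu_{s_i}-\nu_{s_i-})+\int_{s_i}^{s_{i+1}\wedge T}H(s,\tilde U_s,Z_s)\,\ud s.
\]
We write $R_i$ for non-negative random variables, which may change from line to line, with $\sum_i\E[R_i]=o(\ell^2)$. There are at most $C_\delta\ell^{-2}$ steps. So it suffices that $\E[R_0]=o(\ell^2)$ and that $\E[R_i]=o(\ell^4)$ uniformly in $i\ge1$. For instance, $\eps|x_i'-x_i|$ qualifies because $\eps=o(\ell^3)$.

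Let $\varpi$ be a bounded modulus of continuity of $D_u^2H$. Taylor's formula gives
\[
H(s,\tilde U_s,Z_s)\le\cH_{s_i,Z_{s_i}}(\tilde U_s)+\varpi\big(\Delta+|\tilde U_s|+|Z_s-Z_{s_i}|\big)|\tilde U_s|^2 .
\]
By the Cauchy--Schwarz inequality and continuity of $Z$, the last term has expectation $o(\ell^2)$, uniformly in $s$. Given $\cF_{s_i}$, the first term eventually has conditional expectation at most $Q_{s_i,Z_{s_i}}(y_i')+C\Delta$. The largest oscillation of $Q_{s,Z_s}$ over a block is bounded and tends to zero a.s., and eventually $f(s_i)\le(1+2\delta)\ff_j$. Since $|y_i'|\le C_\delta\ell$, we obtain
\[
\E[D_i|\cF_{s_i}]\le(1+2\delta)\big\{\eps\ff_jc_\gamma(y_i'-y_i)+\Delta Q_j(y_i')\big\}+C\Delta^2+R_i .
\]
By \eqref{eq:bellman}, the expression in braces equals $w_j(y_i)-P_\Delta w_j(y_i')+\Delta\hat\lambda_j$. Boundedness of $b$ and \eqref{eq:wbounds} give $\E[w_j(y_{i+1})|\cF_{s_i}]\le P_\Delta w_j(y_i')+C_\delta\ell^3\Delta$. The choice of $j$ and equicontinuity of $\ell^{-2}\lambda$ give $\Delta\hat\lambda_j\le\Delta\lambda(s_i,Z_{s_i})+C\Delta^2+R_i$. Consequently
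\[
\E[D_i|\cF_{s_i}]\le(1+2\delta)\E\big[w_j(y_i)-w_j(y_{i+1})\big|\cF_{s_i}\big]+\Delta\lambda(s_i,Z_{s_i})+C\Delta^2+R_i .
\]

Given $\tau\in\cT$, multiply by the $\cF_{s_i}$-measurable weight $\beta_i=e^{-rs_i}\mathbf 1_{\{s_i\le\tau\}}$, sum over $i$ and take expectations. Since all costs are non-negative, the left-hand side is at least $\cJ(n,\nu,\tau)-\E[G_\tau]$.

The weights are non-increasing and $w_j\ge0$. So the sum of $\beta_i(w_j(y_i)-w_j(y_{i+1}))$ over a block is at most the value of $w_j(y_i)$ at its first step. That value has expectation at most $C_\delta\ell^3$ for the first block and $C_\delta\ell^4$ for each of the others, for a total of $C_\delta\ell^3$. Finally, by equicontinuity,
\[
\E\Big[\sum_i\beta_i\Delta\lambda(s_i,Z_{s_i})\Big]\le\E\Big[\int_0^\tau e^{-rs}\lambda(s,Z_s)\,\ud s\Big]+o(\ell^2)
\]
uniformly in $\tau$. Thus $\cJ(n,\nu,\tau)\le\cI(\tau)+C\Delta+o(\ell^2)$, as required.
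\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Propositions \ref{prop:order} and \ref{prop:one} give \eqref{eq:order} and \eqref{eq:explicit}, and $\ell\to0$ by Lemma \ref{lem:ell}. Since $\delta$ is arbitrary, Propositions \ref{prop:lower} and \ref{prop:upper} give
\[
\cI(\bar\tau)-o(\ell^2)\le\underline v^{\eps,\gamma}\le\overline v^{\eps,\gamma}\le\sup_{\tau\in\cT}\cI(\tau)+o(\ell^2).
\]
For every $\tau\in\cT$ we have $\E[G_\tau]\le v_0-\E[V_\tau]$, while $\E[G_{\bar\tau}]=v_0$. Hence
\[
\cI(\tau)\le\cI(\bar\tau)+\ell^2\,\E\Big[\sup_{s\le T}\big(C(s-\bar\tau)^+-\ell^{-2}V_s\big)\Big].
\]
The supremum lies in $[0,CT]$. It tends to zero a.s., because $V$ is non-decreasing and positive on $(\bar\tau,T]$. So both values equal $\cI(\bar\tau)+o(\ell^2)$, which is \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
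By Theorem \ref{thm:main}, $\cE(\eps,\gamma)\asymp\ell^2$.

(i) and (ii). The first claim of (i) follows from Lemma \ref{lem:ell}(iii). Write $\langle\!\langle m\rangle\!\rangle=|m_0|^{d_0}|m_1|^{d_1}$. If $m$ attains $\ell_0$, then $\ell_0^{4d_0+d_1}\eps^{-d_0}\le1/\langle\!\langle m\rangle\!\rangle$. Conversely, given $m$ with $m_1\neq0$, the opposite inequality holds at $\eps=|m_0|/|m_1|^4$.

By Minkowski's theorem, for each $R>0$ there is $m\in\Gamma^*\setminus\{0\}$ with $|m_1|\le R$ and $|m_0|\le CR^{-d_1/d_0}$. Non-resonance forces $|m_1|\to\infty$ as $R\to\infty$, so $\vartheta<\infty$. It follows that
\[
\limsup_{\eps\to0}\big(\eps^{-\alpha}\ell_0^2\big)^{(4d_0+d_1)/2}=1/\vartheta\in(0,\infty].
\]
This proves (i) and the equivalence in (ii). If $\vartheta>0$, Minkowski's vector also has $|m_1|\ge R/C$ for large $R$. It then satisfies $|m_0|\le\eps|m_1|^4$ when $R=C'\eps^{-\alpha/2}$ with $C'$ large. So $\ell_0\ge1/R$, which completes (ii).

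(iii) Consider the maps $D_\eps(p,q)=(\eps^{1-2\alpha}p,\eps^{-\alpha/2}q)$, which have determinant one. Let $\mathsf l(\Gamma)$ be the value of $\ell(1,0)$ for the lattice $\Gamma$, and let $\Xi(\Gamma)$ be the expectation in \eqref{eq:main} at $(\eps,\gamma)=(1,0)$. By Proposition \ref{prop:order}, $\Xi/\mathsf l^2$ is bounded away from $0$ and $\infty$ on the space of lattices. By \eqref{eq:ell}, and by \eqref{eq:scaling} with $\varrho=\eps^{\alpha/2}$,
\begin{equation}\label{eq:flow}
\ell_0=\eps^{\alpha/2}\,\mathsf l(D_\eps\Gamma),\qquad\eps^{-\alpha}\cE(\eps,0)=(1+o(1))\,\Xi(D_\eps\Gamma).
\end{equation}

The function $\mathsf l$ is clearly Borel. To see that $\Xi$ is Borel, note that in Proposition \ref{prop:corr} we have $\Delta Q\ge w-a$ for some number $a$. Thus $w-a\le\cB0\le w+\Delta\hat\lambda$, and so
\[
\Lambda=\lim_{\Delta\to0}\lim_{i\to\infty}(i\Delta)^{-1}(\cB^i0)(0).
\]
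For $\gamma=0$ the operator $\cB$ involves a countable infimum. Hence $\Lambda$ is Borel in $\Gamma$, and it is continuous in $(\ff,Q)$.

Almost every lattice is non-resonant, and the flow $s\mapsto D_{e^{-s}}$ is ergodic on $\mathrm{SL}_d(\R)/\mathrm{SL}_d(\Z)$ by Moore's theorem \cite{Moore}. The lower and upper values are monotone, hence measurable, in $\eps$. Birkhoff's theorem and \eqref{eq:flow} give the limit law, which is the law of $\Xi$.

For each $R$, the sets $\{\mathsf l>R\}$ and $\{\mathsf l<1/R\}$ contain non-empty open sets. For the first, ask that $\Gamma^*$ meet $\{|m_0|<|m_1|^4,\ |m_1|<1/R\}$. For the second, ask that $\Gamma^*\setminus\{0\}$ avoid the compact set $\{|m_0|\le|m_1|^4,\ |m_1|\le R\}$. The latter happens if $\Gamma^*$ has an orthogonal basis made of one short vector with $m_1=0$ and $d-1$ very long vectors. Both sets thus have positive measure. So the law of $\Xi$ is non-degenerate, and Birkhoff's theorem gives the lower limit $0$ and the upper limit $\infty$.

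For $R$ large, the set of $s$ with $1/R\le\mathsf l(D_{e^{-s}}\Gamma)\le R$ has a positive asymptotic density. For each $\delta>0$ it therefore meets both $[(1-\delta)s,s]$ and $[s,(1+\delta)s]$ when $s$ is large. Since $\ell_0$ is monotone in $\eps$, we conclude that $\log\ell_0/\log\eps\to\alpha/2$.

(iv) The second claim follows from Lemma \ref{lem:ell}(i). For the first, take $(\ff,Q)\in\Theta$ and the function $\bar w$ of \eqref{eq:wbar} for the cost $\eps\ff c_0$. For $k=(p,q)\in\Gamma$,
\[
|\bar w(y+\eta)-\bar w(y)|\le\eps\ff|p|+C_\delta\ell_0^3|\eta-q|\le(1+C_\delta\gamma/\gamma_*)\,\eps\ff\|(0,\eta)-k\|_\gamma .
\]
Apply Lemma \ref{lem:verif} to $\bar w/(1+C_\delta\gamma/\gamma_*)$ and recall that $c_\gamma\le c_0$. This gives
\[
\frac{\Lambda(\eps\ff c_0,Q)-C\delta\ell_0^2}{1+C_\delta\gamma/\gamma_*}\le\Lambda(\eps\ff c_\gamma,Q)\le\Lambda(\eps\ff c_0,Q).
\]
If $\gamma/\gamma_*\to0$, it follows that $\lambda^{\eps,\gamma}/\lambda^{\eps,0}\to1$ uniformly, and \eqref{eq:main} completes the proof.
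\end{proof}

\appendix
\section{}

\subsection*{Proof of Theorem \ref{thm:plane}}
In the plane, $\Gamma^*$ is $\Gamma$ rotated by a right angle. So $q\neq0$ for all non-zero $(p,q)\in\Gamma$, and $\vartheta=\liminf_{q\to0}|pq|$. We use the first values in Markov's theorem \cite[Ch.\ II]{Cas}: either $\vartheta=1/\sqrt5$, which happens exactly when $\varsigma$ is equivalent to $\varphi$, or $\vartheta=1/\sqrt8$, or $\vartheta\le5/\sqrt{221}$.

Put $\varrho^2=12(A\eps/(16Q))^{2/5}$. Then \eqref{eq:main} and \eqref{eq:explicit} read
\[
\cN(\eps)=(1+o(1))\inf_{(p,q)\in\Gamma\setminus\{0\}}F(\varrho p,q/\varrho),\qquad F(x,y)\coloneqq y^2+|x/y|^{2/3}.
\]
Lattice vectors for which $F(\varrho p,q/\varrho)$ stays bounded have $q\to0$ as $\varrho\to0$.

\emph{The lower limit.} The minimum of $F(\varrho p,q/\varrho)$ over $\varrho$ is $c_*|pq|^{2/5}$, where $c_*=\frac52(\frac23)^{3/5}$. It is attained when $\varrho$ is a fixed multiple of $|q|^{4/5}|p|^{-1/5}$, which tends to zero with $q$. Hence $\liminf\cN=c_*\vartheta^{2/5}\le c_*5^{-1/5}<1.43$.

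\emph{The upper limit when $\vartheta=1/\sqrt5$.} Here the second coordinates of $\Gamma$ form a multiple of $\Z[\varphi]$. So $\Gamma$ consists of the vectors $(a_2\bar\xi+a_3\xi,a_1\xi)$, where $\xi\in\Z[\varphi]$, $\bar\xi$ is its conjugate, and $|a_1a_2|=1/\sqrt5$ by the covolume condition. Thus $|pq|=|\xi\bar\xi|/\sqrt5+O(q^2)$.

If $\xi$ is not a unit, then $|\xi\bar\xi|\ge2$, so $F>1.8$ for small $\varrho$. The units $\xi=\pm\varphi^{-j}$ with $j$ large give
\[
F=(1+o(1))\big(s_j+5^{-1/3}s_j^{-2/3}\big),\qquad s_j=a_1^2\varphi^{-2j}/\varrho^2 .
\]
The function $s\mapsto s+5^{-1/3}s^{-2/3}$ first decreases and then increases. Its minimum along a geometric progression of ratio $\varphi^2$ is therefore largest when two consecutive terms $s$ and $s/\varphi^2$ give the same value. This means $s^{5/3}=5^{-1/3}\omega$, and the value is $5^{-1/5}(\omega^{3/5}+\omega^{-2/5})$. It occurs along a sequence $\varrho\to0$ and is less than $1.8$, so it is the upper limit.

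\emph{The upper limit when $\vartheta\le1/\sqrt8$.} Let $L=1.54$. Take primitive vectors $(p,q)\in\Gamma$ with $q\to0$ and $|pq|\to\vartheta$. For a constant $S$ to be chosen, pick $\varrho\to0$ so that $(p',q')=(\varrho p,q/\varrho)$ has $|p'/q'|=S$. Then $q'^2\to\vartheta/S$, and every non-zero integer multiple of $(p',q')$ has $F\ge q'^2+S^{2/3}$.

Any vector $(x,y)$ of the rescaled lattice that is not a multiple of $(p',q')$ satisfies $|p'y-q'x|\ge1$. If also $F(x,y)<L$, then $|x|\le\beta(|y|)$ with $\beta(y)\coloneqq y(L-y^2)^{3/2}$, and so
\[
1\le|q'|\,M_S,\qquad M_S\coloneqq\max_{0\le y\le\sqrt L}\big(Sy+\beta(y)\big).
\]
To prove $\limsup\cN\ge L$ it is thus enough to find $S$ with
\begin{equation}\label{eq:S}
\vartheta/S+S^{2/3}\ge L\quad\text{and}\quad\sqrt{\vartheta/S}\,M_S<1 .
\end{equation}
For $t\in[0,1]$ we have $t^2(1-t^2)(1+t)^2\le\frac14\cdot4=1$, and hence $t(1-t^2)^{3/2}\le1-t$. By scaling,
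\begin{equation}\label{eq:beta}
L^{3/2}y+\beta(y)\le L^2\quad\text{on }[0,\sqrt L].
\end{equation}

If $\vartheta\le5/\sqrt{221}$, take $S=L^{3/2}$. Then $M_S\le L^2$, and \eqref{eq:S} holds because $\vartheta L^{5/2}<0.99$.

If $\vartheta=1/\sqrt8$, take $S=3/2$. Then $\vartheta/S+S^{2/3}>1.546$ and $\sqrt{\vartheta/S}<0.486$. For $y\le0.8$ we have $Sy+\beta(y)\le1.2+\max\beta=1.2+\frac{3\sqrt3}{16}L^2<2$. For $y\ge0.8$, \eqref{eq:beta} gives $Sy+\beta(y)\le L^2-0.8(L^{3/2}-S)<2.05$. Since $0.486\cdot2.05<1$, \eqref{eq:S} holds again.

Finally, $\liminf\cN<\infty$ and $\limsup\cN>0$ exclude every power other than $\eps^{2/5}$, and $\liminf\cN<\limsup\cN$ excludes that one. \hfill$\square$

\end{document}
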